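\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amssymb, mathrsfs, amsthm, amsmath}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The exact share of large agents that guarantees core equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider exchange economies with $l\geq 3$ commodities and continuous, strictly monotone preferences, in which there are small agents and any number of large agents with convex preferences. We show that the core and the competitive allocations coincide if large agents make up at most the fraction $1/(1+2\cos(\pi/l))$ of each type, and we construct a counterexample for every larger fraction. With two commodities, or with linear utilities, the exact fraction is one half.
\end{abstract}

\section{Introduction}

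Price taking is easiest to justify when every agent is negligible. The core shrinks to the competitive allocations under replication (\cite{DebreuScarf63}) and equals them in an atomless economy (\cite{Aumann64}). A large agent is modelled as an atom, and may do better in the core than in any competitive equilibrium.

Two classical theorems say when competition from identical agents prevents this. \cite{Shitovitz73} obtains core equivalence if there are two or more atoms, all of one type. \cite{GabszewiczMertens1971} allow atoms of many types. They compute the share of each type that consists of atoms, and obtain core equivalence if these shares sum to less than one. With $n$ types and equal shares, each share must be below $1/n$. In the other direction, \cite{Clark21} looks for non-competitive core allocations in linear economies with two types, one of which consists entirely of an atom.

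We ask how small the shares can be in an economy where equivalence fails. The answer depends on the number of commodities. For continuous, strictly monotone preferences that are convex for atoms, the largest common bound on the shares that guarantees equivalence, however many atoms and types there are, is as follows.
\[
\begin{array}{c|ccccc}
\text{commodities} & 2 \text{ or } 3 & 4 & 5 & l\geq 3 & l\to\infty\\ \hline
\rule{0pt}{4ex}\text{share} & \dfrac12 & \sqrt2-1 & \dfrac{3-\sqrt5}{2} & \dfrac{1}{1+2\cos(\pi/l)} & \dfrac13
\end{array}
\]
In particular a share of one third always suffices, although the sum of the shares may then be infinite. We also find the exact bound when the number of atoms is limited. For linear economies with two or more atoms the bound is one half. So counterexamples with two linear types exist at every share above one half, and no linear economy does better.

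Our condition limits the largest share and that of Gabszewicz and Mertens limits the sum, so neither implies the other. We know of no earlier bound on the separate shares that is independent of the number of types, or that depends on the number of commodities.

\section{Model}

\paragraph{The economy} Consumers form a finite measure space $(T,\mathscr T,\mu)$. Split $T$ into an atomless part $T_0$ and at most countably many atoms $A_i$. Each atom is treated as one consumer. There are $l$ commodities. For vectors, $y>y'$ means $y\geq y'$ and $y\neq y'$, while $y\gg y'$ means strict inequality in each coordinate. We write $\mathbf 1=(1,\dots,1)$, and $1_S$ for the indicator of a set $S$.

An \emph{allocation} is an integrable map $x:T\to\mathbb R^l_+$. Endowments are given by an allocation $\omega$, and $x$ is \emph{feasible} if $\int x=\int\omega$. Consumer $t$ has a complete and transitive preference relation $\succeq_t$ on $\mathbb R^l_+$, and $\{t:x(t)\succ_t y(t)\}$ is measurable for all allocations $x,y$. An \emph{economy} $\mathscr E$ is always assumed to satisfy:
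\begin{enumerate}
\item Monotonicity: $y>y'$ implies $y\succ_t y'$.
\item Continuity: the sets $\{y:y\succeq_t y'\}$ and $\{y:y'\succeq_t y\}$ are closed.
\item $\int\omega\gg0$.
\item If $t$ is an atom, the sets $\{y:y\succeq_t y'\}$ are convex.
\end{enumerate}
The economy is \emph{linear} if every consumer has a linear utility function.

We use Lyapunov's theorem in the following form. If $S\subseteq T_0$ is measurable, $\gamma:S\to\mathbb R^d$ is integrable and $\lambda\in[0,1]$, then some measurable $S'\subseteq S$ has $\int_{S'}\gamma=\lambda\int_S\gamma$.

\paragraph{Core and competitive equilibrium} A feasible allocation $x$ is \emph{competitive} if there is a price system $p>0$ such that, for almost every $t$, the bundle $x(t)$ is a best element of $\{y\geq0:p\cdot y\leq p\cdot\omega(t)\}$. A \emph{coalition} is a set of positive measure. A coalition $S$ \emph{blocks} $x$ if some allocation $y$ has $\int_S y=\int_S\omega$ and $y(t)\succ_t x(t)$ on $S$. The \emph{core} $C(\mathscr E)$ consists of the unblocked feasible allocations, and $W(\mathscr E)$ is the set of competitive allocations.

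We always have $W(\mathscr E)\subseteq C(\mathscr E)$, since every member of a blocking coalition would exceed their budget. Note also that $S$ blocks $x$ if
\begin{equation}\label{weak}
y(t)\succeq_t x(t)\text{ on }S\qquad\text{and}\qquad\int_S y<\int_S\omega,
\end{equation}
because the surplus can be shared equally.

\paragraph{Prices for core allocations} We need two price systems attached to a core allocation. The first comes from the budgetary exploitation theorem of \cite{Shitovitz73}, and the second from applying the argument of \cite{Aumann64} to the small agents. See \cite{DGSV72} for related results. We include the standard proof.

\begin{proposition}\label{prices}
Let $x\in C(\mathscr E)$ and $z=x-\omega$.
\begin{enumerate}
\item There is $p\gg0$ such that $p\cdot z\leq0$ almost everywhere on $T_0$ and, for almost every $t\in T$, $y\succeq_t x(t)$ implies $p\cdot y\geq p\cdot x(t)$. If $x\notin W(\mathscr E)$, then $p\cdot z(A_i)>0$ for some $i$.
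\item There is $q>0$ such that, for almost every $t\in T_0$, $y\succeq_t x(t)$ implies $q\cdot y\geq q\cdot\omega(t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We start with an observation that is used again later. Let $r>0$ and $\int_S r\cdot x>0$. Suppose that, for almost every $t\in S$, $y\succeq_t x(t)$ implies $r\cdot y\geq r\cdot x(t)$. Then $r\gg0$ and, for those $t$,
\begin{equation}\label{strict}
y\succ_t x(t)\quad\text{implies}\quad r\cdot y>r\cdot x(t).
\end{equation}
Indeed, (\ref{strict}) holds when $r\cdot y>0$, as one sees by scaling $y$ down slightly. Take $t$ with $r\cdot x(t)>0$ and add a unit of any commodity to $x(t)$. This gives $r\gg0$. A strictly preferred bundle is nonzero, so (\ref{strict}) follows in general.

Let $\Gamma(t)=\{y-\omega(t):y\succ_t x(t)\}$, with the origin added when $t\in T_0$. Let $K$ be the set of integrals of integrable selections from $\Gamma$. It is nonempty, and it is convex by Lyapunov's theorem and assumption 4. It has no element $\ll0$, by (\ref{weak}). Separation gives $p>0$ with $p\cdot K\geq0$.

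Given an integrable selection $\gamma$ on a set $S$, extend it by $z+\epsilon\mathbf 1$ outside $S$ and let $\epsilon\downarrow0$. Since $\int z=0$, we get $\int_S p\cdot(\gamma-z)\geq0$. The choice $\gamma=0$ shows that $\{t\in T_0:p\cdot z(t)>0\}$ is null. For a rational bundle $y$, the choice $\gamma=y-\omega$ shows that $\{t:y\succ_t x(t),\ p\cdot y<p\cdot x(t)\}$ is null. Approximating any bundle from above by rational ones gives the stated implication, and the observation gives $p\gg0$. If $p\cdot z\leq0$ on every atom too, then $p\cdot z=0$ almost everywhere, and $x$ is competitive by (\ref{strict}).

For point 2, apply the same separation to integrals over $T_0$ to obtain $q$. For rational $y$, select $y-\omega$ on $\{t\in T_0:y\succ_t x(t),\ q\cdot y<q\cdot\omega(t)\}$ and zero elsewhere. This shows that the set is null. Approximate as before.
\end{proof}

\paragraph{Covered economies} A consumer's \emph{type} is the pair formed by their preference relation and their endowment.

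\begin{definition}
Let $\rho>0$. An economy is $\rho$-covered if there are disjoint measurable sets $F_i\subseteq T_0$ such that $\mu(F_i)=\rho\,\mu(A_i)$ and all members of $F_i$ have the type of $A_i$.
\end{definition}

Equivalently, atoms make up at most the fraction $1/(1+\rho)$ of each type that contains an atom. Several atoms may have the same type. We call $F_i$ the \emph{fringe} of $A_i$. The remaining consumers, $R=T_0\setminus\bigcup_iF_i$, may have arbitrary types. A $\rho$-covered economy is also $\rho'$-covered for $0<\rho'<\rho$.

\section{Results}

\subsection{Main results}

\begin{theorem}\label{main}
Let $l\geq2$, $n\in\{1,2,\dots\}\cup\{\infty\}$ and $\rho>0$, and put
\[
N=\min\{n+1,\max\{l,3\}\}.
\]
Then $C(\mathscr E)=W(\mathscr E)$ for every $\rho$-covered economy with $l$ commodities and at most $n$ atoms if and only if
\[
\rho\geq2\cos(\pi/N).
\]
For smaller $\rho$ there is a counterexample with $N-1$ atoms, at most $N-1$ types, and concave piecewise linear utility functions.
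\end{theorem}

The table in the introduction is the case $n=\infty$. For linear economies the answer is different:

\begin{theorem}\label{linear}
Let $l\geq2$, $2\leq n\leq\infty$ and $\rho>0$. Then $C(\mathscr E)=W(\mathscr E)$ for every $\rho$-covered linear economy with $l$ commodities and at most $n$ atoms if and only if $\rho\geq1$. For $\rho<1$ there is a counterexample with two atoms and two types.
\end{theorem}

The proof runs as follows. An atom cannot join a coalition in part, but its fringe can reproduce the effect of certain partial participation rates. We first find such rates. We then build a family of rates with $N+1$ parameters. With at most $N$ commodities, some nonzero choice of the parameters clears all markets, and we show that this is impossible at a non-competitive core allocation. Last we construct the counterexamples.

\subsection{Imitation lemma}

Fix a $\rho$-covered economy and $x\in C(\mathscr E)\setminus W(\mathscr E)$. Let $z=x-\omega$, take $p$ and $q$ from Proposition \ref{prices}, and put $f=p\cdot z$ and $g=q\cdot z$. Divide each fringe into an upper and a lower part,
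\[
U_i=\{t\in F_i:x(t)\succ_t x(A_i)\},\qquad L_i=F_i\setminus U_i,
\]
and let $a_i=\mu(L_i)/\mu(A_i)$ and $b_i=\mu(U_i)/\mu(A_i)$. Thus $a_i+b_i=\rho$. Call $A_i$ \emph{envied} if the set $E_i=\{t\in F_i:x(A_i)\succ_t x(t)\}\subseteq L_i$ is non-null.

Call $A_i$ an \emph{exploiter} if $f(A_i)>0$, and a \emph{victim} if $g(A_i)<0$. By Proposition \ref{prices} an exploiter exists. Almost every member of its fringe has a cheaper bundle at prices $p$, and therefore a strictly worse one. So an exploiter is envied and has $b_i=0$. A victim has $a_i=0$, since otherwise point 2 of the proposition, applied in $L_i$ with $y=x(A_i)$, gives $g(A_i)\geq0$.

A \emph{weight} $\xi$ consists of numbers $\xi_i^L,\xi_i^A,\xi_i^U$ and $\xi^R$ in $[0,1]$. We regard it as the function with these values on $L_i,A_i,U_i$ and $R$. Consider the conditions
\begin{align}
\xi_i^A&\leq a_i(1-\xi_i^L),\tag{out}\\
1-\xi_i^A&\leq b_i\,\xi_i^U.\tag{in}
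\end{align}
The next lemma refines the equal treatment arguments of \cite{DebreuScarf63} and \cite{GabszewiczMertens1971}, in which the worse treated members of each type form a small copy of the economy.

\begin{lemma}\label{imitation}
Let $\xi$ be a weight such that $\int\xi z=0$ and each atom satisfies (out) or (in). Then no envied atom satisfies (out) with $\xi_i^A>0$.
\end{lemma}

\begin{proof}
We build a coalition $S$ and bundles $y(t)\succeq_t x(t)$ for its members. Members keep $x(t)$ unless we say otherwise. By Lyapunov's theorem, include a subset of $R$ that carries the fraction $\xi^R$ of $\int_Rz$. For each $i$, include a set $L_i'\subseteq L_i$ that carries the fraction $\xi_i^L$ of each of $\mu(L_i)$, $\mu(E_i)$ and $\int_{L_i}z$.

If (out) holds, leave $A_i$ out. Include a set $L_i''\subseteq L_i\setminus L_i'$ of measure $\xi_i^A\mu(A_i)$, which exists by (out), and give its members $x(A_i)$. Include also a subset of $U_i$ carrying the fraction $\xi_i^U$ of $\int_{U_i}z$.

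Otherwise (in) holds, and we include $A_i$. If $b_i=0$, then $\xi_i^A=1$ and nothing more is needed. If $b_i>0$, give the atom $\xi_i^Ax(A_i)+(1-\xi_i^A)\bar x_i$, where $\bar x_i$ is the mean of $x$ on $U_i$. This bundle lies in the closed convex set of bundles that the atom weakly prefers to $x(A_i)$. Include a subset of $U_i$ carrying the fraction $\xi_i^U-(1-\xi_i^A)/b_i\in[0,1]$ of $\int_{U_i}z$.

In each case the members drawn from $A_i\cup F_i$ have total net trade $\int_{A_i\cup F_i}\xi z$. Summing over $i$ and using $y\geq0$, we see that $y$ is integrable and $\int_S(y-\omega)=0$.

Now suppose an envied atom satisfies (out) with $\xi_i^A>0$. Then $\xi_i^L<1$, so $L_i''$ can be chosen to meet $E_i$ in a non-null set. By continuity there is $\epsilon>0$ such that a non-null subset of $L_i''$ prefers $(1-\epsilon)x(A_i)$ to $x(t)$. Give these consumers the smaller bundle. Since $x(A_i)\neq0$, we obtain (\ref{weak}), contrary to $x\in C(\mathscr E)$.
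\end{proof}

Constant weights already give useful information. We read $1/0$ as $\infty$.

\begin{lemma}\label{cover}
The open intervals $(a_i,1/b_i)$ cover $(0,\infty)$. If $\rho\geq1$, then neither $f$ nor $g$ vanishes almost everywhere on $T_0$.
\end{lemma}

\begin{proof}
For $s>0$ take the constant weight $s/(1+s)$. Then (out) says $s\leq a_i$, and (in) says $s\geq1/b_i$. If $s$ is uncovered, every atom satisfies one of these, and an exploiter satisfies (out) because its $b_i$ is zero. This contradicts Lemma \ref{imitation}.

Let $\rho\geq1$. An interval containing $1$ has $a_i<1$ and $b_i<1$, so both $a_i$ and $b_i$ are positive. Suppose $r\cdot z=0$ almost everywhere on $T_0$, where $r$ is $p$ or $q$. Each atom has a fringe, so $\int_{T_0}\omega\gg0$. Hence (\ref{strict}) applies with $S=T_0$. It says that the bundles of $U_i$ cost strictly more than almost all those of $L_i$. But almost all of these bundles cost $r\cdot\omega(A_i)$.
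\end{proof}

\subsection{Economies at the threshold}

\paragraph{Preliminary calculations} Throughout this subsection $N\geq3$, $\theta=\pi/N$ and $\rho=2\cos\theta\in[1,2)$. Put
\[
s_j=\frac{\sin((j-1)\theta)}{\sin(j\theta)}=\cos\theta-\sin\theta\cot(j\theta),\qquad 1\leq j\leq N-1.
\]
Then $0=s_1<s_2<\dots<s_{N-1}=\rho$ and $s_2=1/\rho$. Since $\rho-s_j=\sin((j+1)\theta)/\sin(j\theta)$, we have
\begin{equation}\label{sj}
\rho-s_j=s_{N-j},\qquad\text{and}\qquad (\rho-s_j)s_{j+1}=1\ \text{ for }j\leq N-2.
\end{equation}
Define
\[
\sigma_k=(\rho-1)\frac{\sin((k-\frac12)\theta)}{\sin(\theta/2)},\qquad
c_k=\begin{cases}1&k=1,\\ \sigma_k&2\leq k\leq N-2,\\ 2\rho-1&k=N-1,\end{cases}
\]
and let $D_k(a)=c_k-a\,c_{N-k}$ for $1\leq k\leq N-1$. A superscript $+$ denotes the positive part.

\begin{lemma}\label{calc}
\begin{enumerate}
\item Every $c_k$ is at least $1$, and $D_{N-1}(\rho)=\rho-1$.
\item If $1\leq k<j\leq N-1$ and $a\geq s_j$, then $D_k(a)+D_j(a)^+\leq0$.
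\item If $1\leq j\leq N-2$ and $s_j\leq a\leq s_{j+1}$, then $D_j(a)^++D_{N-1-j}(\rho-a)^+\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sigma_{N-k}=\sigma_{k+1}$, $\sigma_1=\rho-1$ and $\sigma_2=\rho^2-1$. If $2\leq k\leq N-2$, then $N\geq4$ and $\sigma_k\geq\sigma_2\geq1$. The rest of point 1 is immediate.

For point 2, put $d_k(a)=\sigma_k-a\sigma_{k+1}$. Then $D_k=d_k$ for $2\leq k\leq N-2$, while
\[
D_1(a)=d_1(a)+(2-\rho)(1-\rho a),\qquad D_{N-1}(a)=d_{N-1}(a)+(2-\rho)(\rho-a).
\]
Each $D_k$ is decreasing, so it is enough to take $a=s_j$. As $j\geq2$, we have $s_j\geq1/\rho$. Therefore $D_k(s_j)\leq d_k(s_j)$ for $k<j$, and $D_j(s_j)=d_j(s_j)$. The identity
\[
\sin\alpha\sin(\beta+\theta)-\sin\beta\sin(\alpha+\theta)=\sin\theta\sin(\alpha-\beta)
\]
gives
\[
d_k(s_j)=\frac{(\rho-1)\sin\theta}{\sin(j\theta)}\cdot\frac{\sin((k-j+\frac12)\theta)}{\sin(\theta/2)}.
\]
The second factor is $1$ when $k=j$, and at most $-1$ when $1\leq k<j$. This proves point 2. Together with $D_1(s_1)=1$, it also shows that $D_j(s_j)\leq1$ for all $j$.

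The function in point 3 is convex in $a$, so we check the endpoints. At $a=s_j$ we have $\rho-a=s_{N-j}$. The second term vanishes by point 2, and the first is at most $1$. At $a=s_{j+1}$ we have $\rho-a=s_{N-1-j}$. The first term vanishes, and the second is at most $1$.
\end{proof}

\paragraph{Few atoms} Constant weights are enough when the number of atoms is small.

\begin{lemma}\label{atoms}
If $N\geq3$, then $C(\mathscr E)=W(\mathscr E)$ for every $2\cos(\pi/N)$-covered economy with at most $N-1$ atoms.
\end{lemma}

\begin{proof}
Otherwise Lemma \ref{cover} gives a cover of $(0,\infty)$ by at most $N-1$ intervals. Since the cover is finite, one interval has $a_i=0$ and another has $b_i=0$. These are $(0,s_2)$ and $(s_{N-1},\infty)$, and they miss the $N-2$ points $s_2,\dots,s_{N-1}$. No interval contains two of these points, because by (\ref{sj}) $a_i<s_j$ implies $1/b_i<s_{j+1}$ for $j\leq N-2$. So the cover has at least $N$ intervals, a contradiction.
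\end{proof}

\paragraph{Few commodities} With many atoms the intervals may cover $(0,\infty)$. We then let the weight vary across consumers, while keeping every market in balance.

\begin{lemma}\label{goods}
If $N\geq3$, then $C(\mathscr E)=W(\mathscr E)$ for every $2\cos(\pi/N)$-covered economy with $l\leq N$ commodities.
\end{lemma}

\begin{proof}
Suppose $x\in C(\mathscr E)\setminus W(\mathscr E)$. Give each atom a \emph{class} $j$. It is $0$ if $a_i=0$, and $N-1$ if $b_i=0$. Otherwise call the atom \emph{interior}, and let $j\in\{1,\dots,N-2\}$ satisfy $s_j\leq a_i<s_{j+1}$. Thus
\[
a_i\geq s_j\ \text{ if }j\geq1,\qquad b_i\geq s_{N-1-j}\ \text{ if }j\leq N-2.
\]
Victims have class $0$, and exploiters have class $N-1$. Put
\[
e_i=D_j(a_i)^+\ \text{ if }j\geq1,\qquad h_i=D_{N-1-j}(b_i)^+\ \text{ if }j\leq N-2.
\]
In class $0$, let $e_i=1$ for victims and $e_i=0$ for the others. In class $N-1$, let $h_i=1$ for exploiters and $h_i=0$ for the others.

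For $w=(w_0,\dots,w_N)$, let $\phi$ be zero on $R$ and take the following values on $L_i$, $A_i$ and $U_i$:
\[
(\phi_i^L,\phi_i^A,\phi_i^U)=\frac{w_je_i}{\rho}(-1,-b_i,1)+\frac{w_{j+1}h_i}{\rho}(-1,a_i,1).
\]
Since $a_i+b_i=\rho$,
\begin{equation}\label{split}
a_i\phi_i^L+\phi_i^A=-w_je_i,\qquad \phi_i^A+b_i\phi_i^U=w_{j+1}h_i.
\end{equation}
The function $\phi$ is bounded, and $w\mapsto\int\phi z$ is a linear map from $\mathbb R^{N+1}$ to $\mathbb R^l$. As $l\leq N$, we can fix $w$ with
\[
\int\phi z=0,\qquad \max_k|w_k|=1.
\]
We are free to replace $w$ by $-w$. By points 1 and 3 of Lemma \ref{calc},
\begin{align}
\text{interior:}\quad&|\phi_i^A|\leq\frac{\max\{a_i,b_i\}}{\rho}<1,&&|\phi_i^L|\leq\frac{\max\{|w_j|,|w_{j+1}|\}}{\rho};\label{mid}\\
\text{class }0:\quad&\phi_i^A=-w_0e_i,&&\phi_i^U=\frac{w_0e_i+(\rho-1)w_1}{\rho};\label{bottom}\\
\text{class }N-1:\quad&\phi_i^A=w_Nh_i,&&\phi_i^L=-\frac{(\rho-1)w_{N-1}+w_Nh_i}{\rho}.\label{top}
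\end{align}
In all cases $\phi_i^U=-\phi_i^L$. Hence all values of $\phi$ lie in $[-1,1]$. We show in four steps that no coordinate of $w$ can have absolute value one.

\emph{Step 1. If $1\leq k\leq N-1$ and $|w_k|=1$, then no envied atom of class at least $k$ has $|\phi_i^A|<1$.}

Take $w_k=1$ and set
\[
\xi=\frac{c_k+\phi}{c_k+c_{N-k}}.
\]
This is a weight because $c_k,c_{N-k}\geq1$, and $\int\xi z=0$. By (\ref{split}), for an atom of class $j$,
\[
\text{(out)}\iff D_k(a_i)\leq w_je_i,\qquad \text{(in)}\iff D_{N-k}(b_i)\leq w_{j+1}h_i.
\]
If $j=k$, then (out) holds by the definition of $e_i$. If $j>k$, it holds because $D_k(a_i)\leq-e_i$ by point 2 of Lemma \ref{calc}. If $j=k-1$, then (in) holds by the definition of $h_i$. If $j<k-1$, it holds because the same point gives $D_{N-k}(b_i)\leq-h_i$. Finally $|\phi_i^A|<1$ implies $\xi_i^A>0$, so the claim follows from Lemma \ref{imitation}.

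\emph{Step 2. $|w_N|<1$.}

Suppose $w_N=1$. Then $\phi=1$ on exploiters, and $f\leq0$ almost everywhere else. So $(1-\phi)f\leq0$. Its integral is zero, and therefore $\phi=1$ almost everywhere on $B=\{t:f(t)<0\}$. By Lemma \ref{cover}, $B\cap T_0$ is non-null. Since $\phi=0$ on $R$, some $B\cap F_i$ is non-null. Fix this $i$.

The class of $A_i$ is not $N-1$, for then (\ref{top}) would give $\phi<1$ almost everywhere on $F_i$. Moreover $\phi_i^A<1$. For an interior atom this is (\ref{mid}). In class $0$, if $\phi_i^A=1$ then (\ref{bottom}) would again give $\phi<1$ almost everywhere on $F_i$. It follows that $f(A_i)\geq0$.

Members of $B\cap F_i$ thus have cheaper bundles than $A_i$ at prices $p$, and so strictly worse ones. Hence $A_i$ is envied, it is interior, and $\phi_i^L=1$. By (\ref{mid}) this forces $\rho=1$, that is, $N=3$. In that case $j=1$ and $D_1(a)=1-a$, so $1=\phi_i^L=-b_iw_1-a_iw_2$. Since $a_i+b_i=1$ and $b_i>0$, we get $w_1=-1$. This contradicts Step 1 with $k=1$.

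\emph{Step 3. $|w_k|<1$ for $1\leq k\leq N-1$.}

An exploiter is envied, has class $N-1$, and has $|\phi_i^A|=|w_N|<1$. Apply Step 1.

\emph{Step 4. $|w_0|<1$.}

Suppose $w_0=1$. Then $\phi=-1$ on victims, and $g\geq0$ almost everywhere else. So $(1+\phi)g\geq0$, and its integral is zero. But $\phi>-1$ almost everywhere on $T_0$. This is clear on $R$. On fringes of class $0$ it follows from (\ref{bottom}), and on the other fringes from (\ref{mid}), (\ref{top}) and Steps 2 and 3. Hence $g=0$ almost everywhere on $T_0$, contrary to Lemma \ref{cover}.

Steps 2 to 4 contradict $\max_k|w_k|=1$.
\end{proof}

\subsection{Economies below the threshold}

\paragraph{Two linear types} The first example transfers a small amount from one atom to another. The losing atom cannot find enough trading partners to object.

\begin{lemma}\label{two}
For $l\geq2$ and $0<\rho<1$, some $\rho$-covered linear economy with $l$ commodities, two atoms and two types has a non-competitive core allocation.
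\end{lemma}

\begin{proof}
First let $l=2$. Type $i$ consists of an atom $A_i$ of measure one and a fringe $F_i$ of measure $\rho$. Type one has endowment $(0,1)$ and utility $2y_1+y_2$. Type two has endowment $(1,0)$ and utility $y_1+y_2$. With $\epsilon=(1-\rho)/2$, let
\[
x(A_1)=(1-\epsilon,0),\quad x(F_1)=(1,0),\quad x(A_2)=(\epsilon,1),\quad x(F_2)=(0,1).
\]
This allocation is feasible. It is not competitive, because $A_1$ and $F_1$ have the same type and different utility levels.

Suppose $S$ blocks $x$ with $y$. For every consumer, a bundle preferred to $x(t)$ costs more than $x(t)$ at prices $(1,1)$. Thus $\int_S(1,1)\cdot(x-\omega)<0$, so $S$ contains $A_1$ and not $A_2$. Now value the net trades $y-\omega$ at prices $(2,1)$. The value exceeds $1-2\epsilon=\rho$ on $A_1$, exceeds $0$ on $S\cap F_1$, and exceeds $-1$ on $S\cap F_2$. The total is positive, contrary to $\int_S(y-\omega)=0$.

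For $l>2$, replace the second commodity by $l-1$ perfect substitutes, and divide its quantities in $\omega$ and $x$ equally among them.
\end{proof}

\paragraph{A chain of atoms} In the second example a blocking coalition needs the first atom, and each atom needs the next. The last atom is too well treated to take part.

\begin{lemma}\label{chain}
Let $l\geq N\geq3$ and $0<\rho<2\cos(\pi/N)$. There is a $\rho$-covered economy with $l$ commodities, $N-1$ atoms and at most $N-1$ types that has a non-competitive core allocation. Its utility functions are concave and piecewise linear, and all consumers have the same strictly positive endowment.
\end{lemma}

\begin{proof}
Let $m=N-1$ and $\kappa=\rho/(2\cos(\pi/N))<1$. Keep the numbers $s_j$ defined with $\theta=\pi/N$. For $1\leq i\leq m$, put $a_i=\kappa s_i$ and $b_i=\kappa s_{N-i}$. By (\ref{sj}),
\[
a_i+b_i=\rho,\qquad a_1=b_m=0,\qquad b_ia_{i+1}=\kappa^2\ \text{ for }i<m.
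\]
Type $i$ consists of an atom $A_i$ of measure one and two intervals $L_i$ and $U_i$ of lengths $a_i$ and $b_i$. The sets $L_1$ and $U_m$ are empty. Let $\chi$ equal $1$, $2$ and $3$ on each $L_i$, $A_i$ and $U_i$ respectively, and let $\bar\chi$ be its mean on $T$. For $\epsilon>0$ define
\begin{align*}
f_0&=\chi-\Big(\int\chi\Big)1_{A_1},\\
f_k&=\frac{1_{A_k\cup U_k}}{1+b_k}-\frac{1_{L_{k+1}\cup A_{k+1}}}{1+a_{k+1}}+\epsilon(\chi-\bar\chi),\qquad 1\leq k<m,\\
f_m&=\chi-3+\Big(\int(3-\chi)\Big)1_{A_m}.
\end{align*}
Each of these $N$ functions has integral zero. Within every type, each is strictly increasing along the nonempty sets among $L_i,A_i,U_i$.

We claim that, for a small fixed $\epsilon$, every coalition $S$ has $\int_Sf_k\geq0$ for some $k$. If $S$ omits $A_1$, take $k=0$. If $S$ contains $A_m$, then $\int_Sf_m=-\int_{T\setminus S}f_m\geq0$. Otherwise there is $k<m$ such that $S$ contains $A_k$ and omits $A_{k+1}$. Then
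\[
\int_Sf_k\geq\frac1{1+b_k}-\frac{a_{k+1}}{1+a_{k+1}}-2\epsilon\mu(T)\geq\frac{1-\kappa^2}{(1+\rho)^2}-2\epsilon\mu(T).
\]
Choose $\epsilon$ to make the right side positive. This proves the claim.

We now turn these functions into an economy. Choose linearly independent vectors $p_0,\dots,p_m\gg0$ in $\mathbb R^l$, which is possible since $l\geq m+1$. Choose $v_0,\dots,v_m$ with $p_k\cdot v_k=1$ and $p_k\cdot v_j=0$ for $j\neq k$. Put $z=\sum_kf_kv_k$, so that $\int z=0$ and $p_k\cdot z=f_k$. Give every consumer the endowment $\omega=M\mathbf 1$, with $M$ so large that $x=\omega+z\gg0$. Then $x$ is feasible.

For each $i$ and $k$, choose a strictly increasing, concave, piecewise linear function $\psi_{ik}:\mathbb R\to\mathbb R$ that sends the values of $f_k$ on $L_i,A_i,U_i$ to $0,1,1+\eta$ respectively, ignoring empty sets. One sufficiently small $\eta>0$ allows this for all $i$ and $k$. Type $i$ has the utility function
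\[
u_i(y)=\min_{0\leq k\leq m}\psi_{ik}\big(p_k\cdot(y-\omega)\big).
\]
It is continuous, strictly monotone, concave and piecewise linear.

At $x(t)$ all terms of the minimum are equal. So $y\succ_t x(t)$ implies $p_k\cdot(y-\omega)>f_k(t)$ for every $k$. A blocking coalition $S$ would therefore have $\int_Sf_k<0$ for every $k$, which the claim excludes. Thus $x$ is in the core. It is not competitive, because $A_1$ and $U_1$ have the same type and receive utilities $1$ and $1+\eta$.
\end{proof}

\paragraph{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{main}]
If $n=1$, the threshold is zero. A single interval $(a_i,1/b_i)$ with $a_i+b_i=\rho>0$ cannot cover $(0,\infty)$, so equivalence follows from Lemma \ref{cover}.

If $n\geq2$, then $N\geq3$, and either $n=N-1$ or $l\leq N$. When $\rho\geq2\cos(\pi/N)$, the economy is $2\cos(\pi/N)$-covered, so Lemma \ref{atoms} or Lemma \ref{goods} gives equivalence. When $\rho<2\cos(\pi/N)$, use Lemma \ref{two} if $N=3$. If $N\geq4$, then $l\geq N$ and $n\geq N-1$, and Lemma \ref{chain} gives the counterexample.
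\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Lemma \ref{two} deals with $\rho<1$. For the converse we may take $\rho=1$. Suppose $x\in C(\mathscr E)\setminus W(\mathscr E)$. Let $u_i$ be the linear utility function of $A_i$, and put $X_i=\int_{A_i\cup F_i}x$. Let $S_i$ be whichever of $A_i$ and $F_i$ has the smaller integral of $u_i(x)$, taking either in a tie. On $S_i$ set
\[
y(t)=\frac{u_i(x(t))}{u_i(X_i)}\,X_i,
\]
or $y(t)=0$ if $X_i=0$. Then $y(t)$ is indifferent to $x(t)$, and $\int_{S_i}y\leq X_i/2$. For an exploiter we have $\int_{S_i}y<X_i/2$, because almost all of its fringe is strictly worse off than it is.

Let $S$ consist of all the $S_i$ and a subset of $R$ that carries half of both $\int_Rx$ and $\int_R\omega$. On this subset put $y=x$. Since $\mu(A_i)=\mu(F_i)$,
\[
\int_Sy<\frac12\int x=\frac12\int\omega=\int_S\omega.
\]
So $S$ blocks $x$ by (\ref{weak}), a contradiction.
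\end{proof}

\paragraph{Atoms without a fringe} The thresholds concern all economies in a class, and a particular economy may satisfy equivalence with no fringe at all. Theorem 1 of \cite{Clark21}, which we have not used, asserts that equivalence fails in every two-type linear economy where one type is an atom and the endowment is not Pareto optimal. The following example shows that this statement needs a further hypothesis.

Take the two types of Lemma \ref{two}, with $l=2$. Let type one be an atom of measure one, and type two a continuum of measure two. The endowment is not Pareto optimal. In a core allocation almost every small agent has utility at least one. Write their total utility as $2+\delta$ with $\delta\geq0$. The coordinates of the atom's bundle then sum to $1-\delta$. By Lyapunov's theorem, some set of small agents of measure one has total utility $1+\delta/2$. Together with the atom they own $(1,1)$, so they can keep their utilities and leave the atom $(1-\delta/2,0)$. This leads to blocking unless $\delta=0$ and the atom receives $(1,0)$. In that case the allocation is competitive at prices $(1,1)$.

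\end{document}
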